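# Cascading Bandits with Many Users in Fixed Budget Setting: The Price of Short Visits

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Notations
2. Motivation
3. Problem Statement
4. Related Work
5. Inter-dependence
6. Random-Sweep Algorithm
7. Constructing the Statistics
8. Analysis for Random-Sweep Algorithm
9. Lower Bound
10. Comparison with Multiarm Bandits
11. Future Directions

## 1 Notations

- $L$: total number of items
- $K$: length of an arm, $1\le K<L$
- $T$: total number of pulls allowed
- $\ell\in\{1,2,3\}$: number of pulls for which a user stays
- $p\in(0,1]$: known upper bound on all click probabilities
- $v\in[0,p]^L$: click probabilities of one user, called the user's type
- $w_i=E[v_i]$: average over users, with $w_1\ge\dots\ge w_L$ except in Section 9
- depth of an item: number of items before it in the list
- $W=Lp$ and $\mu_N=W+L/K$
- $\nu=\min(K,1/p)$
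- $\beta_m=2+\frac{m}{Kp}$
- $m(\gamma)$: least integer $m\ge1$ with $\beta_m^{\,m}\ge1/\gamma$
- $\bar m(\gamma)=\min(m(\gamma),\sqrt K,1/p)$
- $F$: event that the reported set is not the best-$K$ set
- $c,C,C_1$: positive absolute constants; $a\lesssim b$ means $a\le Cb$, and $\asymp$ means both directions

## 2 Motivation

Kalra and Patel study how a platform can find its $K$ most attractive items from a fixed number of pulls, when a user stops reading at the first click. Their stick-breaking argument shows that about $\sum_iw_i+L/K$ pulls give one observation of every item. With click probabilities at most $p$, this cost is at most $\mu_N$. Their model has one user, and they list both lower bounds and multiple users as future work.

We ask how far this cost carries over to many anonymous users. The difficulty is that the users who reach the bottom of a list are those who dislike the items above, so they are not a fair sample.

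The worst-case answer depends on how long users stay. With three pulls per user, the cost remains of order $\mu_N$. With two, its term $W$ gains a factor that is doubly logarithmic in the inverse relative gap. With one, its terms $W$ and $L/K$ gain roughly a logarithm and a squared logarithm respectively. These factors are capped for very small gaps. At the cap, one-pull users make a list no more useful than a single item, up to a constant in the error exponent.

## 3 Problem Statement

### 3.1 Setting

A population is an unknown distribution on $[0,p]^L$. Users are drawn from it independently, and each stays for $\ell$ consecutive pulls. The budget $T$ is a multiple of $\ell$. The algorithm knows when the user changes but never sees $v$.

An arm is an ordered list of $K$ distinct items. Given $v$, item $i$ attracts the user with probability $v_i$, independently across items and pulls. The outcomes are observed up to and including the first click.

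The aim is to report the $K$ items with the largest $w_i$. Let $P^*$ be the smallest worst-case value of $P(F)$ over populations with $w_K-w_{K+1}\ge\Delta$. Adaptive and randomized algorithms are allowed.

### 3.2 Result

With $\bar m=\bar m(\gamma)$, define

$$M_1(\gamma)=\bar m\,W+\bar m^2\frac LK,\qquad M_2(\gamma)=(1+\log\bar m)\,W+\frac LK,\qquad M_3(\gamma)=W+\frac LK .$$

**Theorem.** *Let $1\le K<L$, $0<p\le1$, $0<\Delta\le p/64$ and $\ell\in\{1,2,3\}$. Put $M=M_\ell(\Delta/p)$. For every budget $T$ that is a multiple of $\ell$,*

$$\frac14\exp\Big(-C\,\frac{T\Delta^2}{pM}\Big)\;\le\;P^*\;\le\;4L\exp\Big(-c\,\frac{T\Delta^2}{pM}\Big).\tag{1}$$

*The algorithm for the upper bound knows $p$ but not $\Delta$. The lower bound holds even if both are known. For populations with a single type, (1) holds with $M=\mu_N$.*

So the minimax error exponent is determined up to absolute constants. Sections 6–8 prove the upper bound and Section 9 proves the lower bound.

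## 4 Related Work

*Cascading Bandits in Fixed Budget Setting* (Kalra and Patel, with Peruru, 2025) introduces $\mu_N$, the equal-exploration algorithm and a halving variant. It also raises the dependence between the number of observations and their values, which we discuss in Section 5.

*Best Arm Identification for Cascading Bandits in the Fixed Confidence Setting* (Zhong, Cheung and Tan, arXiv:2001.08655) gives upper and lower bounds on the stopping time. *Fixed Budget is No Harder Than Fixed Confidence in Best-Arm Identification up to Logarithmic Factors* (Balagopalan et al., arXiv:2602.03972) converts that algorithm to a fixed budget. Both cascading results assume a single vector of click probabilities.

*Minimax Regret for Cascading Bandits* (Vial, Sanghavi, Shakkottai and Srikant, arXiv:2203.12577) shows the importance of the small variance of rare clicks. The factor $1/p$ in (1) is the same effect. Our contribution is the matching bounds for $M_1$ and $M_2$, and the fact that three pulls remove the loss.

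*Dualizing Le Cam's method for functional estimation* (Polyanskiy and Wu, arXiv:1902.05616) is the closest statistical work. It expresses the risk of estimating a linear functional of a mixture, from i.i.d. data, through a $\chi^2$ modulus. We bound a similar quantity explicitly, summed over the items and uniformly over adaptive choices of arms.

Several tools are borrowed:

- The selection effect is the frailty bias of Vaupel, Manton and Stallard (1979).
- The unbiased statistics in Section 7.4 are inverse-sampling estimators in the style of Haldane (1945), Girshick, Mosteller and Savage (1946), and Murthy (1957).
- The extrapolation weights are those of local polynomial regression, and the choice of tolerance follows Lepski (1990).
- The last step of the lower bound is the usual change of measure (see Kaufmann, Cappé and Garivier, 2016).

## 5 Inter-dependence

Equal exploration plays the $K$ least-observed items. We order them by observation count and break ties by index. It estimates $w_i$ by clicks divided by observations.

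### 5.1 One user

Here the dependence is harmless. Let $\eta$ be the smallest final observation count. Failure requires some empirical mean to be off by $\Delta/2$ in the harmful direction. The outcomes of an item are i.i.d., so the maximal form of Hoeffding's inequality covers all sample sizes from $\eta_0$ on. Hence

$$P(F)\le P(\eta<\eta_0)+Le^{-\eta_0\Delta^2/2},$$

and no conditioning on $\eta$ is needed.

### 5.2 Example with two types

Let $L=3$, $K=2$ and $\ell=1$. Take two equally likely types, $(p,p,0)$ and $(0,0,a)$, with $0<a\le p$. For $a<p$ the best items are 1 and 2.

The arms played form an irreducible Markov chain on $(1,2),(2,3),(3,1)$. The click rates per observation are:

| Item | At depth 0 | At depth 1 |
|---|---|---|
| 1 | $p/2$ | $p/(2-a)$ |
| 2 | $p/2$ | $p(1-p)/(2-p)$ |
| 3 | $a/2$ | $a/(2-p)$ |

By the ergodic theorem, each estimate converges almost surely to an average of its two rates. The weights are positive and continuous in $a$. At $a=p$, the limit for item 2 is below $p/2$ and the other two are above it.

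So for $a$ slightly below $p$, item 2 is still ranked last, and $P(F)\to1$ as $T\to\infty$. A different algorithm is needed.

## 6 Random-Sweep Algorithm

For each user, draw a uniformly random ordered list of $K$ distinct items and play it. After a click, play the unread part of the list, followed by the items already read. Ignore all repeated outcomes. This reveals the outcomes along the list up to its $\ell$-th click or its end.

For every tolerance $\gamma\in(0,1]$, Section 7 builds a statistic $Y_i^\gamma$ of one sweep such that, for every type $v$,

$$\big|E[Y_i^\gamma\mid v]-v_i\big|\le\frac{\gamma v_i}{32},\qquad E[(Y_i^\gamma)^2\mid v]\le C_1M_\ell(\gamma)\,v_i .\tag{2}$$

**Algorithm:**

Sweep one random list for each of the $T/\ell$ users. Then, for $\gamma=1,\frac12,\dots,2^{-\lceil\log_2T\rceil}$:

- Clip each $Y_i^\gamma$ to $[-H,H]$, where $H=32C_1M_\ell(\gamma)/\gamma$.
- Average over the users to get $\hat w_i$.
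- Let $x$ and $y$ be the $K$-th and $(K+1)$-th largest estimates.
- If $x>0$ and $y<(1-\gamma/4)x$, report the top $K$ items and stop.

If no tolerance passes the test, report any set.

## 7 Constructing the Statistics

Fix $\gamma$, a type $v$ and an item $i$, and write $m=m(\gamma)$. Probabilities in this section are conditional on $v$. Put

$$n=\Big\lceil\frac{m}{2^{14}p\beta_m}\Big\rceil,\qquad d=\Big\lfloor\frac n{32m^2}\Big\rfloor .$$

Then $n\le K$ and $1/n\lesssim p/m+1/K$. If $d\ge1$, then $n/d\le64m^2$.

### 7.1 Related Extrapolation Problem

**Problem:** Let $d\ge1$ and $0\le j\le d$. Find weights $a^{(j)}_k$, for integers $d<k<n$, such that every polynomial $G$ of degree less than $m$ satisfies

$$\sum_ka_k^{(j)}G(k)=G(j),\qquad\text{with}\quad\max_k|a_k^{(j)}|\le\frac2d,\quad\sum_k(a_k^{(j)})^2\le\frac2d .\tag{3}$$

**Solution:** Markov's inequality says that a polynomial of degree at most $m$ on an interval of length $b$ satisfies $\|G'\|_\infty\le2m^2\|G\|_\infty/b$.

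On $[0,n-1]$, it follows that $|G|\ge\|G\|_\infty/2$ on a subinterval of length $n/(8m^2)\ge4d$. This subinterval contains at least $2d$ integers larger than $d$. Therefore

$$\|G\|_\infty^2\le\frac2d\sum_{d<k<n}G(k)^2 .$$

In particular, summation over $d<k<n$ defines an inner product on these polynomials. Let the polynomial $a$ represent evaluation at $j$. Then $\sum_ka(k)^2=a(j)\le\|a\|_\infty$. With the last display this gives $\|a\|_\infty\le2/d$. Taking $a_k^{(j)}=a(k)$ proves (3).

### 7.2 Extending the solution to cascading bandits

Let $X_1,X_2,\dots$ be the outcomes of the items other than $i$, in uniformly random order. They are exchangeable, and $e_r=P(X_1=\dots=X_r=1)\le p^r$. By inclusion–exclusion,

$$Q(k):=P(X_1=\dots=X_k=0)=\sum_r(-1)^r\binom kr e_r,$$

$$f(k):=P(X_1=\dots=X_{k-1}=0,\,X_k=1)=\sum_r(-1)^r\binom{k-1}re_{r+1}.$$

Keeping the terms with $r<m$ gives polynomials in $k$ of degree less than $m$. The first equals 1 at $k=0$. By the Bonferroni inequalities, the errors for $k<n$ are at most $\kappa$ and $p\kappa$ respectively, where

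$$\kappa=\frac{((n-1)p)^m}{m!}\le\Big(\frac{e}{2^{14}\beta_m}\Big)^m\le\frac{\gamma}{32\cdot128\,m^2}.\tag{4}$$

### 7.3 One pull

Suppose $\bar m<m$ or $d=0$. Let $Y_i^\gamma=L$ if $i$ is clicked at depth 0, and $0$ otherwise. This is unbiased and has second moment $Lv_i$. If $\bar m<m$, then $L\le M_1$. Otherwise $d=0$ gives $L<32m^2L/n\lesssim M_1$.

In the remaining case, let $Y_i^\gamma=La_k^{(0)}$ if $i$ is clicked at a depth $k$ with $d<k<n$, and $0$ otherwise. Its mean is $v_i\sum_ka_k^{(0)}Q(k)$. By (3) and (4), the bias is at most $v_i(2n/d)\kappa\le\gamma v_i/32$. The second moment is at most $2Lv_i/d\lesssim M_1v_i$.

### 7.4 Two and three pulls

Choose a cutoff $n'\le K$. Let $Z$ be the depth of the $\ell$-th click in the original list, or $n'$ if there is no such click at a depth below $n'$. For a weight function $g$, put

$$Y_i^\gamma=\frac{L\,g(Z)}{Z}\,\mathbf 1\{i\text{ is clicked at a depth less than }Z\}.$$

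The (item, outcome) pairs along the list are exchangeable. The event $Z=k$ is unchanged by permuting the first $k$ pairs. So on this event, a click on $i$ is equally likely at each of the first $k$ depths.

Let $E'$ and $P'$ denote conditioning on a click on $i$ at depth 0, which has probability $v_i/L$. (If $v_i=0$, there is nothing to prove.) Then

$$E[Y_i^\gamma]=v_i\,E'[g(Z)],\qquad E[(Y_i^\gamma)^2]=Lv_i\,E'\big[g(Z)^2/Z\big].\tag{5}$$

**Three pulls.** Take $g=1$ and $n'=\lceil\nu\rceil$. There is no bias. For $k<n'$ we have $P'(Z=k)\le(k-1)p^2$. Hence $E'[1/Z]\le1/\nu+\nu p^2\le2M_3/L$.

**Two pulls, $\bar m<m$.** Make the same choice. Now $P'(Z=k)\le p$ for $k<n'$, so $E'[1/Z]\le1/\nu+p(1+\log\nu)$. This is $\lesssim M_2/L$, because $\nu\le\bar m^2$ in this case.

**Two pulls, $\bar m=m$.** Take $n'=n$ and

$$g(k)=0\quad(k\le d),\qquad g(k)=1+\sum_{j=1}^da_k^{(j)}\quad(d<k<n),\qquad g(n)=1 .$$

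By (3), $|g-1|\le2$, and $\sum_{k=1}^{n-1}(g(k)-1)G(k)=0$ for every $G$ of degree less than $m$. Both facts are trivial if $d=0$. Since $P'(Z=k)=f(k)$ for $k<n$, the bias is at most $2(n-1)p\kappa v_i\le m\kappa v_i\le\gamma v_i/32$. Also

$$E'\big[g(Z)^2/Z\big]\le\frac1n+9p\sum_{d<k<n}\frac1k\lesssim\frac1K+p(1+\log m).$$

This proves (2) in all cases.

## 8 Analysis for Random-Sweep Algorithm

Let $\delta_w=(w_K-w_{K+1})/w_K$, so that $\delta_w\ge\Delta/p$. If $\delta_w<1/T$, the right side of (1) exceeds 1 for $c\le1$. Otherwise one of the tolerances, say $\gamma^*$, lies in $(\delta_w/2,\delta_w]$.

### 8.1 Good Event

The good event is that, for every item and every tolerance $\gamma\ge\gamma^*$,

$$|\hat w_i-w_i|\le\frac\gamma8\max(w_i,w_K).$$

Assume it holds. If the empirical top-$K$ set is wrong at such a tolerance, then $x\le(1+\gamma/8)w_K$ and $y\ge(1-\gamma/8)w_K$. So the test fails.

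At $\gamma=\gamma^*$, every optimal item has estimate at least $(1-\gamma/8)w_K$. Every other item has estimate at most $(1-7\gamma/8)w_K$. So the test passes with the correct set. Hence the output is correct on the good event.

### 8.2 Bernstein Inequality

Clipping changes a mean by at most $E[(Y_i^\gamma)^2]/H\le\gamma w_i/32$. The total bias is therefore at most $\gamma w_i/16$.

Put $\tilde w=\max(w_i,w_K)$ and $s=\gamma\tilde w/16$. The users are independent, so Bernstein's inequality gives

$$P(|\hat w_i-E\hat w_i|>s)\le2\exp\Big(-\frac{(T/\ell)s^2}{2C_1M_\ell(\gamma)\tilde w+\frac43Hs}\Big)\le2\exp\Big(-\frac{cT\gamma^2w_K}{M_\ell(\gamma)}\Big).$$

The function $M_\ell$ is non-increasing, and $m(\gamma/2)\le m(\gamma)+1$. Hence $M_\ell(\gamma)\le4M$ for $\gamma\ge\gamma^*$. Also $(\gamma^*)^2w_K\ge\Delta^2/(4p)$.

With $\xi=cT\Delta^2/(16pM)$, a union bound gives $P(F)\le2L\sum_{j\ge0}e^{-4^j\xi}$. For $\xi\ge1$ this is at most $4Le^{-\xi}$, and for $\xi<1$ we have $4Le^{-\xi}>1$. This proves the upper bound in (1).

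With a single type, any three pulls can be treated as one visit, so the bound holds with $M=\mu_N$.

## 9 Lower Bound

Write $\delta=\Delta/p\le1/64$, $m=m(\delta)$ and $\bar m=\bar m(\delta)$. We change the average click probability of one item by $\Delta$, raising it for some types and lowering it for others. The changes nearly cancel among users who have already skipped a few items.

### 9.1 Related Peak Problem

**Problem:** Let $S_0,J\ge1$ be integers and let $S=2^{J-1}S_0$. Find a polynomial $\Psi$ of degree less than $S$ with

$$\Psi(0)=1,\qquad0\le\Psi(x)\le\min\Big(1,\frac1{S_0^2x}\Big)\ \text{ on }(0,1],\qquad\int_0^{1/2}x\Psi'(x)^2dx\le\frac{144}J.\tag{6}$$

**Solution:** Put $x=\sin^2\theta$ and $G(\theta)=\frac{\sin n\theta}{n\sin\theta}$. The Fejér kernel $\Phi_n=G^2$ is the polynomial

$$\Phi_n(x)=\frac1{n^2}\prod_{j=1}^{n-1}4\Big(\sin^2\frac{j\pi}n-x\Big).\tag{7}$$

Let $\Psi$ be the average of $\Phi_n$ over the $J$ values $n=S_0,2S_0,\dots,S$. The first two properties follow from $|G|\le\min(1,1/(n\sin\theta))$ and $G(0)=1$.

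The function $G$ is an average of cosines of frequency less than $n$, so $|G'|\le n$. Differentiating the quotient gives $|G'|\le2/\sin\theta$. For $x\le1/2$ it follows that

$$|x\Phi_n'(x)|=|GG'\tan\theta|\le3\omega_n(x),\qquad\omega_n(x):=\min\Big(n\sqrt x,\frac1{n\sqrt x}\Big).$$

Since the values of $n$ double, $\sum_n\omega_n(x)\le4$. Also $\int_0^\infty\omega_n(x)\,dx/x=4$. So the integral in (6) is at most $(9/J^2)\cdot4\cdot4J$.

### 9.2 Hard Populations

Assume from now on that $S\le\lceil m/20\rceil$. Put

$$u=\frac p8,\qquad\varepsilon=\frac uS,\qquad q=1-\varepsilon,\qquad x(k)=\frac{1-q^k}{2(1-q^{2K})},\qquad\varphi_k=\Psi(x(k))\quad(0\le k\le2K).$$

We will use $\frac{k\varepsilon}{1+k\varepsilon}\le1-q^k\le\min(1,k\varepsilon)$ for integers $k\ge0$.

As $\varphi_k$ is a polynomial in $q^k$, we can write

$$\varphi_k=\sum_{s=0}^{S-1}\alpha_sz_s^k,\qquad z_s=q^s\in[1-u,1].$$

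Each factor in (7) is linear in $q^k$. Its coefficients have absolute sum at most $4(2+\frac1{2K\varepsilon})\le16\beta_S\le\beta_S^5$. So $\|\alpha\|_1\le\beta_S^{5(S-1)}$. If $S\ge2$, then $S\le20(S-1)\le m-1$, and $\beta_{m-1}^{m-1}<1/\delta$ by the definition of $m$. Thus $\|\alpha\|_1\le\delta^{-1/4}$ in all cases.

Give type $s$ the probability $\pi_s$ and the perturbation $h_s$ defined by

$$\pi_s=\frac12\mathbf 1\{s=0\}+\frac{|\alpha_s|}{2\|\alpha\|_1},\qquad h_s=\frac{\Delta\alpha_s}{\pi_s}.$$

Types of probability zero are dropped. Then

$$\sum_s\pi_sh_sz_s^k=\Delta\varphi_k,\qquad|h_s|\le2p\delta^{3/4}\le u.\tag{8}$$

**Reference population $P_0$.** Type $s$ clicks item $j$ with probability $1-\rho_jz_s$. Here $\rho_j$ is $1-3u$ for a *high* item, $1-2u$ for a *tied* item and $1-u$ for a *low* item.

- If $K\le L/2$, take $K-1$ high items and $L-K+1$ tied items, and set $\sigma=1$.
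- If $K>L/2$, take $K+1$ tied items and $L-K-1$ low items, and set $\sigma=-1$.

The set $B$ of tied items satisfies $|B|-1\ge L/2$.

**Population $P_i$, for $i\in B$.** Add $\sigma h_s$ to the probability that type $s$ clicks item $i$.

All click probabilities lie in $[p/8,p/2]$. By (8), $w_i$ moves by exactly $\sigma\Delta$. The averages of neighbouring classes differ by at least $u(1-u)\ge\Delta$. So each $P_i$ has gap $\Delta$, and different $i$ have different best-$K$ sets.

### 9.3 Single Visit

Let $\ell\in\{1,2\}$, and fix the past and the algorithm's random choices. The first arm of the visit is then fixed. The second arm, if any, is a function of the first outcome. We bound

$$I=\sum_{i\in B}\sum_\tau\frac{(P_i(\tau)-P_0(\tau))^2}{P_i(\tau)},$$

where $\tau$ ranges over the transcripts of the visit.

Suppose $\tau$ has $k$ observed non-clicks and $t$ clicks, so $k+t\le2K$. There is one transcript with $t=0$. For each $k$, there are at most two with $t=1$ and at most $k+1$ with $t=2$.

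Let $R$ be the product of $\rho_j$ over the non-clicks. Then $R\le r^k$, where $r=1-u$, and

$$P_0(\tau)=R\sum_s\pi_sz_s^k\prod_{\text{clicks }j}(1-\rho_jz_s).$$

Type 0 alone gives $P_i(\tau)\ge Ru^t/8$.

Under $P_i$, each observation of $i$ changes one factor by $\pm h_s$. So $P_i(\tau)-P_0(\tau)$ has one linear term for each observation of $i$. It also has a quadratic term if $i$ is observed twice. Its square is at most three times the sum of the squares of these terms.

**Linear terms.** Write $\nabla\varphi_k=\varphi_{k+1}-\varphi_k$ and

$$D_t(k)=\sum_{b=0}^tp^{t-b}|\nabla^b\varphi_k| .$$

Expand each click factor as $1-\rho_jz=(1-\rho_j)+\rho_j(1-z)$, where $1-\rho_j\le p$, and apply (8). A non-click on $i$ contributes $\lesssim R\Delta D_t(k-1)$ in absolute value. A click on $i$ contributes $\lesssim R\Delta D_{t-1}(k)$.

Each observation belongs to just one item. So the total contribution to $I$ is

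$$\lesssim\Delta^2\sum_\tau r^kp^{-t}\big[k\,D_t(k-1)^2+t\,D_{t-1}(k)^2\big],\tag{9}$$

where terms with a zero multiplier are omitted. Define, over those $k\ge0$ for which all indices of $\varphi$ are below $2K$,

$$A_0=\sum_kr^k(1+kp)^2\varphi_k^2,\qquad A_1=\sum_k(k+1)(\nabla\varphi_k)^2,\qquad A_2=\sum_kr^k(k+1)^2(\nabla^2\varphi_k)^2 .$$

We use $k+1\le(1+kp)/p$ and $(k+1)r^k\lesssim1/p$. The sum in (9) splits as follows:

- The part with $t=0$ is at most $A_0/p$.
- The part with $t=1$ is $\lesssim(A_0+A_1)/p$.
- For $t=2$, the non-clicks give $\lesssim A_0+A_1/p+A_2/p^2$, and the clicks give $\lesssim A_0/p+A_1/p^2$.

**Quadratic terms.** These occur only for $\ell=2$. By (8), such a term is $\lesssim Rp^t\delta^{3/2}$ if $i$ is clicked, which applies to at most two items. It is $\lesssim Rp^{t+2}\delta^{3/2}$ otherwise, which applies to at most $k$ items. Their contribution to $I$ is

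$$\lesssim\delta^3\sum_\tau r^kp^t(1+kp)\lesssim\delta^3 .$$

Altogether,

$$I\lesssim\frac{\Delta^2}p(A_0+A_1)\quad(\ell=1),\qquad I\lesssim\frac{\Delta^2}{p^2}(pA_0+A_1+A_2+\delta)\quad(\ell=2).\tag{10}$$

### 9.4 Bounding $A_0$, $A_1$ and $A_2$

By (6) and the bounds on $1-q^k$,

$$\varphi_k\le(1+kp)\min(1,k_0/k),\qquad k_0=\frac{2\min(2K,1/\varepsilon)}{S_0^2}.$$

Since $r^k(1+kp)^4\lesssim1$, we get

$$A_0\lesssim1+k_0\lesssim1+\frac{\min(K,S/p)}{S_0^2}.\tag{11}$$

Now regard $x$ and $\varphi$ as functions of a real variable $y\in[0,2K]$. We have $0\le x\le1/2$, $0<x'\le1/\nu$ and $|x''|\le1/\nu^2$. Markov's inequality on $[0,1]$ gives $|\Psi'|\le2S^2$ and $|\Psi''|\le4S^4$. Hence $|\varphi'|\le2S^2/\nu$ and $|\varphi''|\le6S^4/\nu^2$. Since $\sum_{k<2K}r^k(k+1)^2\lesssim\nu^3$,

$$A_2\lesssim S^8/\nu.\tag{12}$$

For $k\ge1$, Cauchy–Schwarz gives $(k+1)(\nabla\varphi_k)^2\le2\int_k^{k+1}y\,\varphi'(y)^2dy$. Concavity gives $y\,x'(y)\le x(y)$. So these terms sum to at most $2\int_0^{1/2}x\Psi'(x)^2dx$. Adding the term $k=0$,

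$$A_1\lesssim\frac1J+\min\Big(1,\frac{S^4}{\nu^2}\Big).\tag{13}$$

### 9.5 All Visits

Suppose $I\le I_0$ for every possible visit. Let $\mathrm{KL}_i$ be the divergence $\mathrm{KL}(P_0\|P_i)$ between the laws of the whole experiment. The chain rule and $\mathrm{KL}\le\chi^2$ give $\sum_{i\in B}\mathrm{KL}_i\le TI_0$.

So at least two items have $\mathrm{KL}_i\le TI_0/(|B|-1)\le2TI_0/L$. Their correct answers differ. For one of them, say $i$, the output under $P_0$ is wrong for $P_i$ with probability at least $1/2$. Data processing gives $\mathrm{KL}_i\ge\frac12\log\frac1{P_i(F)}-\log2$. Hence

$$P_i(F)\ge\frac14\exp(-4TI_0/L).\tag{14}$$

### 9.6 Choosing $S_0$ and $J$

**One pull.** Take $J=1$ and $S=S_0=\lceil m/20\rceil$. By (11) and (13),

$$A_0+A_1\lesssim1+\min\Big(\frac K{m^2},\frac1{mp}\Big)\lesssim\frac L{M_1}.$$

The last step uses $M_1\le\min(2L,\;mW+m^2L/K)$. Now (10) and (14) give the lower bound in (1).

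**Three pulls, or a single type.** Take $S_0=J=1$. There is only one type, so the grouping of pulls into visits is irrelevant, and the calculation for $\ell=1$ applies. It gives $A_0+A_1\lesssim\nu\le2L/\mu_N$. Thus the lower bound holds with $M=\mu_N$ for every $\ell$.

**Two pulls.** If $\bar m<2^{30}$, then $M_2\lesssim\mu_N$ and the previous case suffices. Otherwise take

$$J=\Big\lfloor\frac{\log_2\bar m}{30}\Big\rfloor,\qquad S_0=4^J,\qquad S=2^{3J-1}.$$

Then $20S\le S^{10}\le\bar m\le\min(m,\nu)$, so the assumption of Section 9.2 holds. We also have $p\le1/\bar m$ and $\delta<2^{1-m}$. By (11)–(13),

$$pA_0\lesssim p+2^{-J},\qquad A_1\lesssim1/J,\qquad A_2\lesssim S^{-2}.$$

All four terms in the second bound of (10) are therefore $\lesssim1/J$. So (14) gives the lower bound with $M=JW$.

We use either these populations or the single-type ones, whichever gives the larger bound. Since $M_2\lesssim\max(JW,\mu_N)$, this completes the proof of the theorem. ∎

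## 10 Comparison with Multiarm Bandits

### 10.1 Gain from using a list

Reading only depth 0 gives an ordinary bandit, which corresponds to $M\asymp L$. So $L/M_\ell$ measures the gain from the rest of the list.

Let $\lambda=\log(p/\Delta)$. If $Kp=1$, then $m\asymp\lambda/\log\lambda$. If $Kp\ge\lambda$, then $m\asymp\lambda$. Up to absolute constants, the gains are:

| Pulls per user | $Kp=1$ | $Kp\ge\lambda$ |
|---|---|---|
| 1 | $\max\big(1,\;K(\log\lambda/\lambda)^2\big)$ | $\max\big(1,\;\frac1{p\lambda}\big)$ |
| 2 | $\frac{K}{1+\log\min(\lambda,K)}$ | $\frac1{p(1+\log\min(\lambda,1/p))}$ |
| 3 | $K$ | $\frac1p$ |

For example, let $p=1/K$ and $\Delta/p\le\min\big(1/64,(2+\sqrt K)^{-\sqrt K}\big)$. The three gains are then of order $1$, $K/(1+\log K)$ and $K$.

### 10.2 Equal-Exploration Algorithm

At the choice $\eta=T/(2\mu_N)$ made by Kalra and Patel, their term for items $K$ and $K+1$ has exponent $T\Delta^2/(8\mu_N)$. On our hard populations $\sum_iw_i\asymp W$, so their $\mu_N$ and ours have the same order.

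By (1), the best worst-case exponent exceeds this by a factor of order $\mu_N/(pM_\ell)$, and by no more. For one user or three-pull visits, the factor is $1/p$. For one-pull visits with $p\ge1/K$ and $m\ge\min(\sqrt K,1/p)$, it is of order 1. In that range no algorithm improves on the order $T\Delta^2/\mu_N$.

## 11 Future Directions

### 11.1 Constants and prefactor

The two sides of (1) differ by a constant in the exponent and by a prefactor of order $L$. At a fixed failure probability below $1/4$, the required budget is therefore determined only up to a factor of order $\log L$. The constants in the algorithm are large and have not been tuned.

### 11.2 Few types

The hard populations use more types as the gap shrinks. We do not know the optimal exponent for $\ell\le2$ when the number of types is bounded by a constant larger than one.

### 11.3 Other objectives

We have kept the goal of finding the items with the largest click probabilities. With several types, these need not form the list that is most likely to be clicked. The theorem makes no claim about that objective.
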